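# Learning Rates for Takiyama's Multithreshold Procedure

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper is about an incremental procedure, due to Takiyama, for fitting $k$ parallel hyperplanes to binary-labelled points of $\mathbb R^n$. Anthony asked whether some sequence of learning rates makes it a consistent hypothesis finder. We show first that, for every $k\ge2$, the mistake bound known for its multivalued counterpart cannot be extended to it. On a fixed set in $\mathbb R^3$ for which that bound would be $O(k)$, the procedure started at zero can be forced to err for ever, whatever the rates. Also, with bounded rates, it fails from an open set of initial states on every sample that is not linearly separable.

Nevertheless, the answer for $k=2$ is yes. We construct a random sequence of rates, independent of the data and growing as slowly as desired, under which the procedure almost surely terminates on every sample of a 2-threshold function (the label of the outer regions being given), from every initial state. The same sequence works for all odd $k\ge3$, provided that the points and the origin are in general position and each label is carried by at least $n+2$ points. One deterministic sequence serves all these samples with rational coordinates, from almost every initial state.

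## 1 Introduction

A family of $k$ parallel hyperplanes cuts $\mathbb R^n$ into $k+1$ regions. When these are labelled $0,1,\dots,k$, an incremental algorithm of Obradović and Parberry [10] fits any realizable sample. Anthony [2, Theorem 3.1] bounded its number of updates by $(R^2+1)/\gamma^2$, where $R$ is the radius of the data and $\gamma$ is the margin of a target of unit norm. When the labels alternate between two values, a mistake no longer tells us which way to move. Takiyama's procedure [11] then adjusts the nearest hyperplane, and Anthony [2, Section 5.2] asked whether it terminates for some sequence of learning rates.

We know of no earlier answer. There are finiteness theorems for variants of the multivalued algorithm [6, 7] and for convex feasibility problems with flexible step sizes [3], but in those problems the solutions form a convex set. Learning a binary 2-threshold unit is NP-complete [8], which is an obstacle to speed but not to termination.

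In Section 3 we show that no rates give a mistake bound, and that no bounded rates give a consistent hypothesis finder. In Section 4 we show that the second of these results is sharp for $k=2$: arbitrarily slow growth is enough. Section 5 proves the same for odd $k$, for samples in general position with enough points of each label. The difficulty is that a rate controls only the length of an update, while its direction is dictated by the current mistake. We leave open the case of even $k\ge4$, and that of the remaining samples for odd $k$.

## 2 Multithreshold functions and Takiyama's procedure

We use labels $y_x=\pm1$. A *state* $z=(w;\theta_1,\dots,\theta_k)\in\mathbb R^{n+k}$ gives $x$ the label $\prod_l\operatorname{sgn}(\langle w,x\rangle-\theta_l)$, where $\operatorname{sgn}0=1$. These functions and their negations are the *$k$-threshold functions*. The procedure never switches between the two forms, so we take the target to have the first. On a finite sample this is no restriction for odd $k$. For even $k$ it means that the label of the outer regions is given.

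Write $v_{x,l}=(x,-e_l)$, so that $\langle z,v_{x,l}\rangle=\langle w,x\rangle-\theta_l$. The procedure cycles through the sample until no point is misclassified. At the $u$th mistake, on $x$ say, it finds the threshold $\theta_l$ nearest to $\langle w,x\rangle$ (the lower in a tie) and sets
$$z\leftarrow z-a(u)\operatorname{sgn}(\langle z,v_{x,l}\rangle)\,v_{x,l}.$$
This is the rule in [2], with the understanding that thresholds which pass one another are re-sorted. Equivalently, we let them keep their indices and do not require them to be in order.

Call $x$ *right* or *wrong* at $z$ according as $y_x\prod_l(\langle w,x\rangle-\theta_l)$ is strictly positive or strictly negative. A *solution* is a state at which all sample points are right. One exists, by perturbing the target. A *move* is an update, of any positive length $a$, on a wrong point whose nearest threshold is unique. A move available at $z$ is available at all nearby states.

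We shall use the *perceptron argument* [9] in the following form. Suppose that a vector $z$ receives increments $ad$, where $0<a\le1$, $d$ lies in a finite set, and $\langle z,d\rangle\le0<\langle z^*,d\rangle$ for a fixed $z^*$. Then the sum of the lengths $a$ is finite, because $\langle z^*,z\rangle$ grows at least linearly in that sum and $\|z\|^2$ at most linearly.

## 3 Two lower bounds

### 3.1 No rates give a mistake bound

Let $k\ge2$ and $\epsilon=1/(9\sqrt k)$. Let $X\subset\mathbb R^3$ consist of the points $(\xi,t)$, where $\xi$ is a vertex of a regular $26k$-gon inscribed in the unit circle and $t\in\{\pm\epsilon,\pm2\epsilon\}$. The label is $-1$ if $|t|=\epsilon$ and $+1$ otherwise. A solution has weights $(0,0,1)$, two thresholds at $\pm3\epsilon/2$ and the rest at $-5\epsilon/2$. Its squared norm is at most $1+25/324$, which gives $(R^2+1)/\gamma^2<710k$.

**Theorem 3.1** *Write $w=(w',w_3)$, and suppose that initially $|w_3|\le4\epsilon\|w'\|$, as holds at the zero state. Then examples can be presented from $X$ so that the update rule errs on every one, for ever. This holds even if each rate is chosen after seeing the example and with knowledge of the target.*

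**Proof:** We force a mistake while preserving the inequality. Suppose $w'\ne0$. The unit vectors $\xi$ with $|\langle w',\xi\rangle|\le\|w'\|/4$ include an arc of length more than $1/2$, and this arc contains $2k$ vertices. Their values $\langle w',\xi\rangle$ differ pairwise by at least
$$\frac{\sqrt{15}}4\cdot\frac{\pi}{13k}\|w'\|>\frac{\|w'\|}{5k}.$$
The four points over $\xi$ have values $\langle w,x\rangle$ in a closed interval centred at $\langle w',\xi\rangle$, of length $4\epsilon|w_3|\le16\epsilon^2\|w'\|<\|w'\|/(5k)$. So the $2k$ intervals are disjoint, and one of them contains no threshold and no midpoint of consecutive thresholds. Choose that $\xi$. If $w'=0$, then $w=0$ and any $\xi$ will do.

The four points over $\xi$ receive the same label and would be updated with the same sign. Two of them, with opposite values of $t$, are misclassified. Present one whose update pushes $w_3$ towards zero. After an update of length $a$, the new $|w_3|$ is at most $\max\{|w_3|-\epsilon a,\,2\epsilon a\}$, and the new $\|w'\|$ is at least $\max\{\|w'\|-a/4,\,a/2\}$. The inequality persists. $\square$

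For prescribed rates, the first $N$ of these examples form a sample requiring at least $N$ updates. So no function of $R,\gamma,n,k$ can take the place of the bound in [2, Theorem 3.1].

### 3.2 Bounded rates

**Theorem 3.2** *Let $k\ge2$ and $A>0$, and suppose that the sample is not linearly separable. There is a nonempty open set of initial states from which the procedure fails to terminate for every sequence of rates bounded by $A$.*

**Proof:** We use a version of the perceptron cycling theorem [4, 1], proved here for completeness. Let $z$ start at $z_0\in\mathbb R^{n+1}$ and receive increments $av$, with $0<a\le A$, $v$ in a finite set $V$, and $\langle z,v\rangle\le0$. Consider the subspaces $U$ spanned by subsets of $V$. Let $D=\max\|v\|$, and let $\delta$ be the least positive distance from a member of $V$ to such a $U$. Put
$$c_0=0,\qquad c_{j+1}=c_j+(AD^2+D\sqrt{c_j})^2/\delta^2,\qquad L=\|z_0\|^2+c_{n+1}.$$
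We claim that $\operatorname{dist}(z,U)^2\le L-c_{\dim U}$ for all $U$ at all times.

Suppose that this first fails at $z^+=z+av$, and take a failing $U$ of least dimension $j$. The component $v'$ of $v$ orthogonal to $U$ has $\langle z^+,v'\rangle>0$, since the distance increased. The component of $z^+$ in $U$ has squared norm at most $c_j$. This is trivial if $j=0$, and otherwise follows from $\|z^+\|^2\le L$. Hence $\langle z^+,v'\rangle\le AD^2+D\sqrt{c_j}$, and
$$\operatorname{dist}(z^+,U)^2=\operatorname{dist}(z,U+\mathbb Rv)^2+\langle z^+,v'\rangle^2/\|v'\|^2\le L-c_j,$$
a contradiction.

Now start the procedure with $\|(w,\theta_1)\|<1$ and the other thresholds sufficiently negative. By the claim, $(w,\theta_1)$ stays bounded and $\theta_1$ is always the nearest threshold. On the sample, every hypothesis is then a linear threshold function, so none is consistent. $\square$

## 4 A consistent hypothesis finder

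### 4.1 The sequence of rates

Call a sample *regular* if its points are nonzero, its distinct points together with the origin are in general position (any $n+1$ are affinely independent), and each label is carried by at least $n+2$ distinct points.

**Theorem 4.1** *Let $f$ be a positive function tending to infinity. There is a random sequence with $0<a(u)\le f(u)$, whose distribution depends only on $f$, with the following property. Given any sample of a 2-threshold function, or any regular sample of a $k$-threshold function with $k\ge3$ odd, the procedure terminates almost surely from every initial state.*

By Fubini's theorem and countability, almost every outcome is a single fixed sequence that works for all such samples with rational coordinates, from almost every initial state. For $k=2$ this includes all Boolean samples.

Fix a sample. Call a state *good* if it has a neighbourhood $U$, and there are $N$ and $\delta>0$, such that the following holds. From any state in $U$ and any position in the cycle, the procedure with independent exponential rates of mean 1 terminates within $N$ updates with probability at least $\delta$. Let $T$ be the set of states that are not good. We shall show, in Sections 4.2 and 5, that $T$ is empty for the samples in Theorem 4.1.

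**Proof of Theorem 4.1, given that $T$ is empty:** Put $\Lambda_j=j(1+\sum_{i<j}i^2\Lambda_i)$. The $j$th *burst* consists of $j$ consecutive rates $\Lambda_j\min\{E,j\}$, with independent exponential variables $E$. Place the bursts in order, each late enough that $f\ge j\Lambda_j$ throughout it. Elsewhere let $a(u)=\min\{f(u),2^{-u}\}$.

The rates before burst $j$ sum to at most $\Lambda_j/j$. So the state at its start, divided by $\Lambda_j$, tends to zero uniformly over all histories. The zero state is good, and the procedure commutes with scaling. Hence, for large $j$, burst $j$ ends the run with conditional probability at least $\delta-Ne^{-j}$. The result follows. $\square$

The next lemma lets us study $T$ without regard to ties or to the order of the sample. A *form* will mean a linear form whose coefficients lie in the countable field generated by $\sqrt2$ and the coordinates of the sample. A point of a subspace $Y$ is *generic* if every form vanishing there vanishes on $Y$. If $z$ is generic and $d\in Y$, then $z+ad$ is generic for all but countably many $a$.

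**Lemma 4.2** *The set $T$ contains no solution and is closed under moves. If $T\ne\emptyset$, there is a subspace $Y$ for which the set $T^*$ of generic points of $Y$ lying in $T$ is nonempty and has the following properties. At each state of $T^*$ some point is wrong, every wrong point has a unique nearest threshold, and the direction of every move lies in $Y$.*

**Proof:** Solutions are clearly good. Let $z\in T$, and consider the finitely many update directions $d$ that occur arbitrarily near $z$. One of these has $z+ad\in T$ for all $a>0$. For otherwise each has a length $a_d$ leading to a good state. From any state near $z$, the next rate is then close to the relevant $a_d$ with probability bounded below, making $z$ good.

If $x$ is wrong at $z$, the same holds with $d$ restricted to updates on $x$. Indeed, with probability bounded below, all updates before the turn of $x$ are so small that they do not matter. In particular, $T$ is closed under moves.

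Let $Y(z)$ be the common kernel of the forms vanishing at $z$, and let $Y=Y(z)$ have the greatest dimension among $z\in T$. For an update direction $d$, we have $Y(z+ad)=Y(z)+\mathbb Rd$ for all but countably many $a$. So at a state of $T^*$, any direction $\pm v_{x,l}$ supplied by the preceding paragraphs lies in $Y$. For $j\ne l$, the forms
$$\langle w,x\rangle-\theta_l,\qquad\theta_l-\theta_j,\qquad2\langle w,x\rangle-\theta_l-\theta_j$$
do not vanish on $v_{x,l}$, and hence do not vanish at that state. Thus $\theta_l$ is the unique nearest threshold and $x$ is wrong. $\square$

### 4.2 Two thresholds

**Proposition 4.3** *If $k=2$, then $T$ is empty.*

**Proof:** Represent a point $x$ by the vector $(\sqrt2x,1)$, and a state by
$$\omega=(\sqrt2w,\,-\theta_1-\theta_2),\qquad r=|\theta_1-\theta_2|.$$
An *inner* point $p$, with label $-1$, is wrong when $|\langle\omega,p\rangle|>r$. An *outer* point $q$ is wrong when $|\langle\omega,q\rangle|<r$. The corresponding moves are a *pull* and a *push*:
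$$(\omega,r)\mapsto(\omega-a\operatorname{sgn}\langle\omega,p\rangle\,p,\ r+a),\qquad(\omega,r)\mapsto(\omega+a\operatorname{sgn}\langle\omega,q\rangle\,q,\ |r-a|).$$
These are unchanged if $p$ or $q$ is negated. All the vectors have norm at least 1, with equality only for the origin.

Suppose $T\ne\emptyset$. Discard the sample points that are never wrong in $T^*$. Throughout, we perturb lengths slightly so as to stay in $T^*$.

*Step 1: some inner point is moved with both thresholds.* If an inner point $p$ with $\|p\|>1$ is wrong, a long pull leaves it wrong on the other side. Pulling it back by the same length uses the other threshold, restores $\omega$, and makes $r$ as large as we please.

Suppose instead that no inner point other than the origin remains. A long pull makes the origin right, so some outer point $q$ remains. Push it, in direction $+q$ say, until $r$ is nearly 0. Then no outer point $q'$ is wrong. For, if $q'$ were wrong for arbitrarily small $r$, the form $\langle\omega+rq,q'\rangle$, which is constant during the push, would be zero, and $|\langle q,q'\rangle|<1$. A push with $q'$ changes this form at the nonzero rate $\pm\|q'\|^2-\langle q,q'\rangle$, contrary to Lemma 4.2. So the origin is a wrong inner point, and the stationary threshold is nonzero. The origin is then wrong just before and just after the thresholds cross, with different nearest thresholds.

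It follows that $(0,e_1-e_2)\in Y$, and so $v_{x,1},v_{x,2}\in Y$ for every remaining $x$.

*Step 2: reaching the sign pattern of a solution.* Start where an inner point is wrong, choosing one other than the origin if possible. Let $V$ be the span of the inner points, $\pi$ the projection onto $V$, and $\eta=\omega-\pi\omega$. By genericity, $\langle\eta,q\rangle\ne0$ for each outer $q\notin V$. So if $(\Omega_0,r_0)$ is a solution and $\epsilon>0$ is small, then
$$(\Omega,r^*)=(\eta+\epsilon\pi\Omega_0,\ \epsilon r_0)$$
is a solution for the remaining points. Let $C$ be the open cone of vectors whose inner product with each outer point has the same sign as that of $\Omega$. We bring $\omega$ into $C$.

If the origin is the only inner point, no outer point lies in $V$, and one pull takes $\omega$ to $\eta\in C$. Otherwise, write $\Omega-\omega=\sum t_pp$ over the inner points. Terms with $p$ orthogonal to all outer points do not affect membership of $C$. Make $r$ very large as in Step 1. We add each of the other terms by a commutator of two moves, a device familiar from control theory.

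Take an outer $q$ with $\kappa=\langle p,q\rangle\ne0$. Rescale so that $r=1$, making $\omega$ and $t_p$ as small as we like. Then $q$ is wrong. Negating vectors if necessary, suppose that its push has direction $+q$ and that $\kappa>0$. Let $\alpha$ slightly exceed $\|q\|^2/\kappa$. Omitting the small offset $\omega$, we push, pull, push and pull:
$$(0,1)\to(q,0)\to(q-\alpha p,\alpha)\to(-\alpha p,|\alpha-1|)\to(t_pp,\ \alpha+t_p+|\alpha-1|).$$
The second move is available since $\kappa>0$, and the third since $-\alpha<\|q\|^2-\alpha\kappa<0$. The fourth is available since $\alpha\|p\|^2\ge\alpha$ and $\alpha\|p\|^2>\|p\|\|q\|\ge1$. These conditions are strict, so they survive the offset. The final $r$ is at least $1/2$, so we can treat all the terms in turn.

*Step 3: a contradiction.* Negate outer points so that $C=\{\omega:\langle\omega,q\rangle>0\text{ for all outer }q\}$. We construct an infinite run in $T^*$ with $\omega\in C$. At the $u$th move, let $b\le\infty$ be the length at which $\omega$ would leave $C$. If $b>1$, use a length in $(1/2,1)$ and continue with any wrong point. If $b\le1$, stop just short of $b$, where some outer $q'$ has $0<\langle\omega,q'\rangle<\min\{r,1/u\}$, and push $q'$ next.

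This requires that $r\ne0$ at length $b$. That could fail only for a push with some $q$ satisfying $\langle\omega+rq,q'\rangle=0$. But this form does not vanish on $Y$, which by Step 1 contains a direction adding $q'$ to $\omega$ and fixing $r$.

Each move adds a multiple of $d=(q,-1)$ or $(\pm p,1)$ to $(\omega,r)$, where $\langle(\omega,r),d\rangle<0<\langle(\Omega,r^*),d\rangle$. Replacing a negative $r$ by $|r|$ preserves the norm and increases the inner product with $(\Omega,r^*)$. By the perceptron argument the total length is finite, so $\omega$ converges to some $\omega_\infty$ and the case $b>1$ occurs finitely often. Eventually, then, every move is a push with a $q$ satisfying $\langle\omega_\infty,q\rangle=0$. Each such push increases $\|\omega-\omega_\infty\|$, which is absurd. $\square$

## 5 An odd number of thresholds

In this section $k=2g+1\ge3$ and the sample is regular. Call a state *$\epsilon$-nested* if $w=0$ and its thresholds are $0,\alpha_1,-\beta_1,\dots,\alpha_g,-\beta_g$, where
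$$\alpha_i>0,\qquad|\beta_i/\alpha_i-1|<\epsilon,\qquad\alpha_{i+1}<\epsilon\alpha_i.$$
We shall reach such a state by working forwards from $T$, and also by working backwards from a solution.

A *subsystem* consists of $w$ and some of the thresholds. While we work within one interval between the other thresholds, those contribute only a fixed sign. We absorb it by reversing all labels if necessary, which does not affect regularity.

**Lemma 5.1** *If a subset of the sample is not linearly separable, its vectors $y_x(x,-1)$ positively span $\mathbb R^{n+1}$. In that case, with one threshold, any state $\zeta$ can be brought to 0 by moves of total length $O(\|\zeta\|)$.*

**Proof:** The vectors have a nontrivial nonnegative dependence, and by general position its support spans. This gives the first statement. Write $\zeta=-\sum c_xy_x(x,-1)$ with $c_x\ge0$ and $\sum c_x=O(\|\zeta\|)$. If $\zeta\ne0$, taking the inner product with $\zeta$ shows that some $x$ with $c_x>0$ is wrong. A move of length $c_x$ deletes its term, and we repeat. $\square$

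### 5.1 Working forwards

**Proposition 5.2** *If $T\ne\emptyset$, then the sample is not linearly separable. Moreover, for every $\epsilon>0$, the interior of $T$ contains an $\epsilon$-nested state in which $\alpha_g-\beta_g$ has either prescribed sign.*

**Proof:** Starting in $T^*$, we shall send pairs of thresholds far away, adding vectors $N_i(0,e_l-e_{l'})\in Y$ to the state. The numbers $N_1\gg\dots\gg N_g$ are fixed at the end, $N_g$ first. The remaining thresholds, odd in number, form the *active* subsystem, whose moves do not depend on the $N_i$ once these are large. We keep generic the state obtained by formally putting all $N_i=0$. The true state is then in $T^*$ for suitable arbitrarily large $N_i$, so the conclusions of Lemma 4.2 hold for the active subsystem.

Call a move *aligned* if its direction is $y_xv_{x,l}$. Consider an infinite run of aligned moves with lengths in $(1/2,1)$. The points it uses are not linearly separable, since a separator $(W;\Theta)$ would let us apply the perceptron argument to $(W;\Theta,\dots,\Theta)$.

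Suppose at least three thresholds are active. We claim that a non-aligned move can be reached. If not, take such an infinite run. Some $c$ is a convex combination of the positive points used, and also of the negative points used. Suppose that $\langle p,q\rangle\le0$ for every positive $p$ and negative $q$ in these combinations. Expanding $\langle c,c\rangle$ shows that $c=0$ and that all these inner products vanish. By regularity the points $p$ then span $\mathbb R^n$, so $q=0$, which is excluded. Hence $\langle p,q\rangle>0$ for some such pair.

Make a move with $p$ very long. Its threshold goes far below the others, and $q$ goes above them all, where it is wrong. Now move $q$ down. It passes the top threshold and becomes right. It becomes wrong again just after the next value held by an odd number of thresholds, and the lowest threshold guarantees that there is such a value. There its move is upwards, so is not aligned. This proves the claim.

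A non-aligned move of large length $N_i$ leaves its point beyond all active thresholds, and wrong. The next move with that point is in the opposite sense and uses a different threshold. Give it length $N_i+t$, with $t$ fixed. This sends two thresholds away in opposite directions, and the choice of $t$ controls the sign of their sum.

Repeat until one threshold is active. Now every move is aligned, so an infinite run uses a non-separable set of points. Follow it until all these points have been used, and then bring the active subsystem to 0 by Lemma 5.1. For suitable $N_i$ the final state is $\epsilon$-nested. The directions used span $\mathbb R^{n+k}$, so by varying the lengths slightly we reach a whole neighbourhood of it. This neighbourhood lies in $T$. $\square$

### 5.2 Working backwards

Let $k^*$ be the least number of thresholds giving a solution for the labels or their reverses. From now on, assume $k^*\ge2$. Let $B$ be the closure of the set of states from which moves can reach a solution. This is a cone, disjoint from the interior of $T$. If a move leads from $z'$ to a state of $B$, then $z'\in B$, as we see by translating the move.

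Project a state orthogonally onto the hyperplane $\langle w,x\rangle=\theta_l$. Since $x\ne0$, the two numbers meet at a *meeting point* $m$ strictly between their old values. Call the projection a *retraction* if
$$y_x(\langle w,x\rangle-\theta_l)\prod_{j\ne l}(m-\theta_j)>0.$$
This is an open condition. It ensures that states just beyond the projection have a move back to the original state, so retractions preserve $B$. They also strictly decrease the norm. Consequently, if a subsystem has norm at most $D$ and the other thresholds have modulus at least $D$, then retractions of the subsystem are retractions of the whole state.

The thresholds cut the line into open *cells*, each with a label. Call $x$ *captive* if $\langle w,x\rangle$ lies in the closure of a bounded cell with label $y_x$. Such a point can be retracted to either end of its cell at which it does not already lie. A right point in an unbounded cell can be retracted to the end of that cell.

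**Lemma 5.3** *Suppose there are $j<k^*$ thresholds.*

*(a) If they are not all equal, then some point is captive or is right in an unbounded cell.*

*(b) If $j\in\{1,2\}$, retractions lead from any state to states of arbitrarily small norm.*

**Proof:** If (a) fails, assign the points at each threshold value to one adjoining bounded cell. Every point then has the label opposite to that of its cell. So the labels change at most $j$ times along $w$, contradicting $j<k^*$.

For (b), every nonzero state has a retraction. For $j=1$ this follows from Lemma 5.1, and for two distinct thresholds from (a). For two equal thresholds some positive point is right, since the positive points span affinely. An element of least norm in the closure of the obtainable states must therefore be 0. $\square$

We refer to (b) as *contraction*. The next lemma uses Kaczmarz's method of cyclic projections [5].

**Lemma 5.4** *There is $c>0$ with the following property. Let $0<t\le D$. Suppose that a state of $B$ has a subsystem $\zeta$ with two distinct thresholds and $\|\zeta\|\le ct$, and that its other thresholds have modulus at least $D$. Then $\zeta$ may be replaced by $(0;0,t)$ or $(0;0,-t)$ without leaving $B$.*

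**Proof:** Describe $\zeta$ by the coordinates $(\omega,r)$ of Section 4.2. For an outer point $q$, put $a=\langle\omega,q\rangle/\|q\|^2$ and replace $(\omega,r)$ by $(\omega-aq,r+|a|)$. This is a limit of reversed pushes. It widens the interval between the two thresholds, and it preserves $B$ while they remain in $[-D,D]$. The outer points span, so cycling through them sends $\omega$ to 0 geometrically. In the limit we obtain $(0;-s_0,s_0)$, with $0<s_0=O(\|\zeta\|)$.

There are at least $n+2$ outer vectors in $\mathbb R^{n+1}$, all with last coordinate 1. So some nonzero vector is a positive combination of each of two disjoint sets of them. Hence there are distinct $q,q'$ with $\langle q,q'\rangle>0$, and we may take $\|q\|\ge\|q'\|$. Start from $\omega=(0,-1)$ and begin the cycle with $q,q',q$. The multiples added are positive, positive and negative. All the multiples together sum to 1, by the last coordinate, so the sum $L$ of their moduli exceeds 1.

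Suppose we have obtained $(0;-s,s)$ with $s\le D$. Contracting either one-threshold subsystem gives $(0;0,\pm s)$. By Lemma 5.1 we then also have $(0;\delta s,s)$ for all $\delta$ in a fixed neighbourhood of 0. The cyclic projections take this to $(0;-Ks,Ks)$, provided $Ks\le D$, where
$$2K=1-\delta+L(1+\delta).$$
The available factors $K$ include an interval in $(1,\infty)$, and their products include all sufficiently large numbers. For small $c$ they include $t/s_0$. $\square$

**Lemma 5.5** *Let $k^*\ge3$. Suppose that a state of $B$ has a subsystem $(0;0,\tau,\tau)$, and that its other thresholds have modulus at least $|\tau|>0$. Then $\tau,\tau$ may be replaced by any two nonzero numbers of modulus at most $|\tau|$.*

**Proof:** Put $\nu=R/\sqrt{1+R^2}<1$. Suppose we have $(0;0,\alpha,\beta)$, with $0<\nu|\alpha|<|\beta|$ and both moduli at most $|\tau|$. Retract a point of the appropriate label to $\alpha$. The subsystem formerly $(0;0,\alpha)$ now has norm at most $\nu|\alpha|<|\beta|$. Contract it by finitely many retractions, which leave its thresholds distinct. Lemma 5.4 then replaces $\alpha$ by any nonzero number of modulus at most $|\beta|$.

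Applying this alternately to the two thresholds, we lower both gradually to the larger of the required moduli, with any signs. One more application finishes the proof. $\square$

### 5.3 Coincident pairs

Two equal thresholds do not affect any label, and so retractions can pass through them. To use this, *mark* some disjoint pairs of indices, and let $Z$ be the subspace in which each marked pair coincides. Call a state *robust* if it lies in the closure of the interior of $B\cap Z$ relative to $Z$. Robust states lie in $B$. In the rest of this section, retractions, cells and captivity ignore the marked pairs.

**Lemma 5.6** *Each of the following operations preserves robustness:*

*(a) a retraction;*

*(b) unmarking a pair and retracting to one of its members;*

*(c) for $x$ captive in a cell with ends $\theta_l,\theta_{l'}$, projecting onto $\langle w,x\rangle=\theta_l=\theta_{l'}$ and marking this pair.*

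**Proof:** Take a nearby state in the relative interior. For (a) and (b), perturb its marked pairs off the meeting point, which does not depend on them. The retraction is now valid for the whole state, so a state just beyond it has a move into the relative interior. Translating this move proves (a). Varying its length as well supplies the extra dimension needed in (b).

For (c), retract $x$ alternately to the two ends of its cell. These projections converge to the stated one, at a value strictly inside the original cell. They are also retractions for the nearby state: the first two by openness, and the rest because $x$ is then captive. Perturb the marked pairs off the countably many meeting points and their limit. Follow the sequence, going very slightly beyond each retraction, until the three numbers are far closer to one another than to any other threshold.

Now prolong the last step until $\theta_l=\theta_{l'}$. During the prolongation $x$ is wrong and the moving threshold is its unique nearest one, so the end state lies in $B$. The same construction works for all nearby starting states in $Z$, and the end states fill an open subset of the new subspace. $\square$

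**Proposition 5.7** *If $k^*\ge2$, there are $\epsilon>0$ and a sign such that $B$ contains every $\epsilon$-nested state in which $\alpha_g-\beta_g$ has that sign.*

**Proof:** If $k^*=2$, take a very small two-threshold solution. Adjoin $\alpha_i,-\beta_i$ for $i<g$, together with whichever of $\alpha_g,-\beta_g$ makes the whole state a solution. Provided that the one adjoined has the larger modulus, Lemma 5.4 gives the nested state.

Now let $k^*\ge3$. A *configuration* will mean a robust state with $w=0$, one unmarked threshold at 0, marked pairs at nonzero positions, and all other thresholds of modulus at least twice that of every pair.

*Obtaining a configuration with $g$ pairs.* Take a solution with $k^*$ or $k^*+1$ thresholds, whichever is odd, and adjoin distant marked pairs to make $k$ in all. This state is robust and has a captive point. By Lemma 5.6(c), we obtain a robust state with $j<k^*$ unmarked thresholds.

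If $j\ge3$, some robust state has its unmarked thresholds spread over a range $d>0$. Among robust states with range at least $d$, choose one of least norm. It has no right point in an unbounded cell, since retracting such a point would widen the range and reduce the norm. By Lemma 5.3(a) it has a captive point, so we can mark another pair. When $j=1$, choose a robust state with all pairs nonzero, and contract.

We next describe three operations on configurations. Fix one sample point of each label for use in them.

*(i) Shrinking a pair.* Let a pair lie at $\tau$, and unmark it. Let $x$ have the label of the cell between 0 and $\tau$, and put $\rho=\|x\|^2$. Applying Lemma 5.6(b) and (c) to this cell gives
$$w=\frac{\tau x}{1+2\rho},\qquad\text{a marked pair at }\lambda\tau,\quad\text{where }\lambda=\frac{\rho}{1+2\rho},$$
and an unmarked threshold at $\tau$. The subsystem $(w;\tau)$ has norm less than $2|\tau|$, so it contracts to 0. Thus the position of any pair may be multiplied by $\lambda<1/2$. Let $\lambda_0$ be the smaller of the two possible values of $\lambda$.

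*(ii) Moving the innermost pair.* If a pair at $\tau$ is strictly nearer to 0 than all others, it may be moved to $\kappa\tau$ for any $0<|\kappa|\le1$. By Lemma 5.5 the result is in $B$, and we must check that it is robust.

List the nonzero thresholds as a vector $\mu$, with one entry per pair, and let $M=\{\mu:(0;0,\mu)\in B\}$. Then $(0;0,\mu)$ is robust exactly when $\mu$ lies in the closure of the interior of $M$. One direction follows by contracting nearby states of the relative interior, and the other from Lemma 5.1. Multiplication of the innermost entry by $\kappa$ is a homeomorphism, and by Lemma 5.5 it maps the part of $M$ near $\mu$ into $M$. So robustness is preserved.

Together, (i) and (ii) give the following. *If the pairs have least modulus $d$, they may be moved to any nonzero positions $\sigma_i$ with $|\sigma_i|\le\lambda_0^{2g}d$.* Indeed, treat each pair in turn. Shrink it until it is strictly innermost, and move it to $\sigma_i\lambda^{-N_i}$, where $\lambda$ is the factor for the side of $\sigma_i$ and $N_i\ge0$ is the largest integer that (ii) allows. Each turn multiplies the least modulus by at least $\lambda_0^2$. Finally, shrink the $i$th pair $N_i$ times.

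*(iii) Separating two pairs.* Suppose that pairs lie at $\alpha$ and $-\beta$, with $\beta/\alpha$ close to 1, and that the other pairs have modulus at most $\alpha/4$. Let $x,x'$ be the fixed points with the labels found just above and just below 0. By symmetry suppose $\|x'\|^2\le\|x\|^2=\rho$, and rescale so that $\alpha=1$.

Perform (i) on the pair at 1, but omit the contraction. Unmark the pair at $-\beta$. The cell $(-\beta,1)$ now has the label of $x'$, and $|\langle w,x'\rangle|\le\rho/(1+2\rho)$. Retract $x'$ to one of the thresholds at $-\beta$. The subsystem consisting of $w$ and that threshold then has squared norm
$$\frac{\rho}{(1+2\rho)^2}+\beta^2-\frac{1}{1+\|x'\|^2}\left(\beta+\frac{\langle x,x'\rangle}{1+2\rho}\right)^2.$$
At $\beta=1$ this is at most $1-(1+2\rho)^{-2}$. So for $\beta$ near 1 the norm is less than $\min\{1,\beta\}$, and the subsystem contracts to 0. We obtain a configuration with one pair fewer, and with single thresholds at $\alpha$ and $-\beta$.

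*Conclusion.* Consider an $\epsilon$-nested state, with $\epsilon$ small. Since $B$ is a cone, we may scale up the first configuration as much as we like. If $g\ge2$, move its pairs to $\alpha_1,-\beta_1,\alpha_1/4,\dots,\alpha_1/4$, and apply (iii). The remaining pairs have modulus at least a fixed multiple of $\alpha_1$, so we can repeat with $\alpha_2,\beta_2$, and so on. When one pair remains, Lemma 5.5 replaces it by $\alpha_g,-\beta_g$. $\square$

If $T$ were nonempty, Propositions 5.2 and 5.7 would give a state in both $B$ and the interior of $T$. So $T$ is empty, and the proof of Theorem 4.1 is complete.

## 6 Some open questions

For even $k\ge4$, a regular sample of a $k$-threshold function is also a sample of a $(k+1)$-threshold function. Theorem 4.1 therefore applies if the procedure is allowed one extra hyperplane.

**Question:** Can the extra hyperplane be dispensed with? Can the regularity assumption be removed for $k\ge3$?

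By Theorem 3.1, the number of updates cannot be bounded in terms of the margin and dimension alone. Our proof of termination gives no explicit estimate of any other kind.

**Question:** For Boolean samples and $k=2$, how small can the worst-case expected number of updates be made, as a function of $n$ and the sample length, by a sequence of rates independent of the data?
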